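# Tight Bounds for Maintaining the Bayes-optimal Label over Asymmetric Tree-Distance Loss

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In hierarchical classification over asymmetric tree-distance loss, the labels form a tree whose edges have a separate cost in each direction. Mekala et al. [1] find the Bayes-optimal label in logarithmic time from stored subtree probabilities, under two assumptions on the loss. We determine how far this speed extends without the assumptions, when an algorithm may store anything but must keep it current as the label counts change.

Suppose the tree has $n$ labels and height $h$, and each edge costs at most $\rho$ times as much upward as downward. Up to a factor $n^{o(1)}$, the optimal time per change is

$$\sqrt{\min\{n,\ \rho h,\ \rho^2\}}.$$

For a $(1+\varepsilon)$-optimal label on a complete binary tree with arbitrary loss, it is $\min\{\varepsilon^{-1/3},\sqrt n\}$. The algorithms are deterministic. The lower bounds assume the Online Matrix-Vector (OMv) conjecture.

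## 2 Introduction

A hierarchical classifier can err by being too specific or too general, and an asymmetric loss prices these errors differently. For symmetric tree distance, the Bayes-optimal label is a median of the tree [2]. Mekala et al. [1] extend this rule to asymmetric losses by attaching a threshold to each edge. They assume that the thresholds increase down the tree and start at $1/2$ or more. On a balanced $k$-ary tree their algorithm then takes $O(k\log n)$ time, compared with $O(nk\log n)$ for their general algorithm. Plaud et al. [3] treat further metrics, with decoders that traverse the whole hierarchy.

For one distribution given as an array, a standard traversal finds the optimum in $O(n)$ time for any loss (see equation (1) and [4, 5]). The logarithmic bound is useful because the subtree probabilities it reads are cheap to maintain: a new example changes only those on one path. We ask whether some other cheaply maintained summary gives fast decoding without the assumptions.

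The closest result is for symmetric loss, where Alstrup et al. [6, Theorem 14] maintain a median in $O(\log n)$ time per update. Their search, like that of [1], needs a test at one edge to reveal which side contains the optimum. This fails for asymmetric loss, whose risk can have many local minima even on a path. We know of no earlier sublinear algorithm or polynomial lower bound for that case. Our contributions are:

- On a path, we maintain the exact optimum for every asymmetric loss in $2^{O(\sqrt{\log n})}$ time (Section 5).
- On every hierarchy, we maintain it in $\sqrt{\min\{n,\rho h,\rho^2\}}\cdot2^{O(\sqrt{\log n})}$ time (Section 6).
- On hierarchies of polylogarithmic height, we maintain a $(1+\varepsilon)$-optimal label in $\tilde O(\varepsilon^{-1/3})$ time (Section 7).
- Under OMv, the last two bounds have optimal exponents. The exact lower bound holds even with increasing thresholds, and even on complete binary trees (Section 8).

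Our reduction loads a vector and then scans the rows of a matrix, as is usual in OMv reductions [7], including the recent one for dynamic subtree mode [8]. Here the problem has a single global answer, and we select the row by changing the total number of examples.

## 3 Conventions and Notations

Let $H$ be a tree on $[n]$ with root $r$ and height $h\ge1$. Every node is its own ancestor and descendant. Logarithms are base 2, and $\tilde O$ hides powers of $\log n$.

- $D(v)$ and $P(v)$ are the set of descendants and the parent of $v$.
- $l(y,t)$ is the length of the directed path from the true label $y$ to the prediction $t$.
- For $v\ne r$, $d_v=l(P(v),v)$ and $u_v=l(v,P(v))$ are positive integers, and $w_v=d_v+u_v$. We put $d_r=w_r=1$.
- $\delta(t)$ and $\omega(t)$ are the sums of $d_v$ and of $w_v$ over the ancestors of $t$.
- The *asymmetry* $\rho\ge1$ is an integer with $u_v\le\rho d_v$ for all $v\ne r$.
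- $\kappa=\sqrt{\min\{n,\rho h,\rho^2\}}$.
- $c_y\ge0$ is the integer count of label $y$, $M=\sum_y c_y$, and $S_v=\sum_{y\in D(v)}c_y$.
- $R(t)=\sum_y c_y\,l(y,t)$ and $R^*=\min_tR(t)$.

The minimizers of $R$ are the Bayes-optimal labels for $p=c/M$. We assume $M\ge1$, since otherwise every label is optimal. The assumptions of [1] are:

- **(A1)** The threshold $d_v/w_v$, for $v\ne r$, is nondecreasing down the tree.
- **(A2)** $u_v\le d_v$ for every child $v$ of $r$.

Together they imply that we can take $\rho=1$.

> **Note.** The tree, loss and initial counts are preprocessed. An *update* changes one count, after which the algorithm must return a label. Weights and $M$ are at most a known $L=n^{O(1)}$, and words have $O(\log n)$ bits. Our upper bounds are worst-case. Our lower bounds allow randomized algorithms whose individual answers are correct with probability $2/3$. They also allow *amortized time* $T$, meaning that preprocessing and the first $z$ updates take $n^{O(1)}+zT$ time.

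We use heavy paths [9]: every inner node is joined to one child with the largest subtree, its *heavy child*. The ancestors of any node lie on at most $\lambda=\lfloor\log n\rfloor+1$ heavy paths.

## 4 Bayes-optimal classification without assumptions on the loss

Put $G(t)=R(t)-R(r)$. Call a node $v$ *large* if $S_v>M/(\rho+1)$.

**Theorem 4.1.** *For every $t$,*

$$G(t)=\sum_{v:\,t\in D(v)}(d_vM-w_vS_v)=M\delta(t)-\sum_y c_y\,\omega(\mathrm{lca}(y,t)).\tag{1}$$

*Some optimal label is large, and at most $\rho\lambda$ heavy paths contain a large node.*

*Proof.* As computed in [1], $R(v)-R(P(v))=d_v(M-S_v)-u_vS_v=d_vM-w_vS_v$. The term for $v=r$ is zero, so summing gives the first equality. Exchanging sums gives the second.

Let $t$ be an optimal label of least depth. The root is large. If $t\ne r$, then $R(t)<R(P(t))$, so $S_t>Md_t/w_t\ge M/(\rho+1)$.

The large nodes form a subtree containing $r$. Its leaves have disjoint descendant sets, so there are at most $\rho$ of them. The ancestors of each lie on at most $\lambda$ heavy paths. ∎

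## 5 $2^{O(\sqrt{\log n})}$ algorithm for the best label on a path

Fix a heavy path $v_1,\dots,v_\nu$, listed from the top, and write $d_i,w_i$ for the weights of $v_i$. Let $a_i=S_{v_i}-S_{v_{i+1}}\ge0$, with $a_\nu=S_{v_\nu}$. An update changes one $a_i$ on each of at most $\lambda$ heavy paths.

For an interval $I=[i_0,i_1]$, put $s_i=a_i+\dots+a_{i_1}$. For $t\in I$ and real parameters $\mu,X$, define

$$f_I(t;\mu,X)=\sum_{i=i_0}^{t}\bigl(d_i\mu-w_i(X+s_i)\bigr).$$

Let $\mathrm{best}_I(\mu,X)$ be the smallest $t$ minimizing this expression. By (1), the best label on the path is at position $\mathrm{best}_{[1,\nu]}(M,0)$.

If $J$ is a subinterval of $I$ and $X_J$ is the sum of the $a_i$ in $I$ after $J$, then

$$f_I(t;\mu,X)-f_J(t;\mu,X+X_J)\ \text{ is the same for all }t\in J.\tag{2}$$

Call $t$ *visible in $I$ at $\mu$* if $t=\mathrm{best}_I(\mu,X)$ for some real $X$. Let $\Omega=\sum_vw_v$, and let $\Gamma$ be the set of multiples of $\Omega^{-2}$ in $[-L-1,L+1]$.

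**Theorem 5.1.** *For every interval $I$, writing $f=f_I$:*

*(a) $\mathrm{best}_I(\mu,X)$ is nondecreasing in $X$.*

*(b) A position visible at $\mu$ is visible at every $\mu'\in(0,\mu]$.*

*(c) If $z$ is visible at $\mu$ and $t<z<t'$, then $f(z;\mu,X)<\max\{f(t;\mu,X),f(t';\mu,X)\}$ for every $X$.*

*(d) If $t$ is visible at an integer $\mu\in[1,L]$, then $t=\mathrm{best}_I(\mu,X)$ for some $X\in\Gamma$.*

*Proof.* (a) For $t<t'$, the difference $f(t)-f(t')$ increases with $X$. A position that strictly beats all earlier ones therefore continues to do so as $X$ grows.

(b) Let $t=\mathrm{best}_I(\mu,X)$ and $\theta=\mu'/\mu$. The increments of $f(\cdot\,;0,-s_t)$ are $w_i(s_t-s_i)$. They are nonpositive for $i\le t$ and nonnegative for $i>t$, so $t$ minimizes this function. Since $f$ is affine in its two parameters,

$$f(\cdot\,;\mu',\theta X-(1-\theta)s_t)=\theta f(\cdot\,;\mu,X)+(1-\theta)f(\cdot\,;0,-s_t).$$

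As $\theta>0$, the smallest minimizer of the right side is $t$.

(c) Choose $\theta\in(0,1)$ with $\omega(v_z)=\theta\omega(v_t)+(1-\theta)\omega(v_{t'})$. Then $\theta f(t)+(1-\theta)f(t')-f(z)$ does not depend on $X$. It is positive at an $X$ for which $z$ is the smallest minimizer, and hence for every $X$.

(d) Positions $t<t'$ tie exactly at

$$X=\sum_{t<i\le t'}(d_i\mu-w_is_i)\Big/\sum_{t<i\le t'}w_i.$$

This is a rational in $[-L,L]$ with denominator at most $\Omega$, so distinct tie values differ by at least $\Omega^{-2}$. The values of $X$ that select a given visible position form a nonempty interval $X_1<X\le X_2$, whose ends are tie values or infinite. Such an interval meets $\Gamma$. ∎

Part (b) is what allows us to drop (A1), because one number now records when a whole block contains a visible position. It is analogous to the fact that blocks of the one-dimensional fused lasso never split [10].

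### 5.1 Algorithm

We use a tree of intervals, as in dynamic convex hulls [11], but store no hulls. Put $\Delta=\lceil\sqrt{\log n}\rceil$ and $\beta=2^\Delta$. Split $[1,\nu]$ recursively into at most $\beta$ nearly equal intervals, down to singletons. The depth is at most $\Delta$.

For every child $J$ of an interval $I$, store:

- the largest integer $\mu_J\in[1,L]$ at which $J$ contains a position visible in $I$, or $0$ if there is none;
- one such position $z_J$, the *marker* of $J$.

**Query**$(I,\mu,X)$, for an integer $\mu\in[1,L]$:

1. If $I$ is a singleton, return its position.
2. Call a child $J$ *live* if $\mu\le\mu_J$. Choose the live child that minimizes $f_I(z_J;\mu,X)$.
3. For that child and the nearest live child on each side, call Query$(J,\mu,X+X_J)$.
4. Return the result with least $f_I$, breaking ties toward the smaller position.

**Update** of $a_i$. Visit the intervals $I$ containing $i$ from the bottom up. The structures of the children of $I$ are already correct, so by (2) we can evaluate $\mathrm{best}_I$ by querying all of them.

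To test whether a child $J$ has a visible position at $\mu$, binary search for the least $X\in\Gamma$ with $\mathrm{best}_I(\mu,X)\ge\min J$. By (a) and (d), the answer is yes exactly when this $X$ exists and the resulting position lies in $J$. By (b), an outer binary search on $\mu$ gives $\mu_J$ and $z_J$. Do this for every child of $I$. Intervals that do not contain $i$ are unaffected.

### 5.2 Correctness and time complexity analysis

**Theorem 5.2.** *Query returns $\mathrm{best}_I(\mu,X)$. Queries and updates take $2^{O(\sqrt{\log n})}$ time, and construction takes $\nu\,2^{O(\sqrt{\log n})}$ time.*

*Proof.* The position $t^*=\mathrm{best}_I(\mu,X)$ is visible, so its child is live. By (b), all markers of live children are visible at $\mu$. Let $z$ be the marker chosen in step 2.

If step 3 missed the child containing $t^*$, a live marker $z'$ would lie strictly between $t^*$ and $z$. Then (c) would give $f_I(z')<f_I(z)$, contrary to the choice of $z$. Correctness follows from (2) by induction.

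We evaluate $f_I$ and $X_J$ in $O(\log n)$ time by maintaining range sums of $a_i$ and $a_i\omega(v_i)$. A query therefore costs $O(3^\Delta\beta\log n)$. Rebuilding one interval uses $O(\beta^2\log^2n)$ queries. An update rebuilds at most $\Delta$ intervals, and construction rebuilds $O(\nu)$. All numbers are polynomially bounded multiples of $\Omega^{-2}$, so each fits in $O(1)$ words. ∎

## 6 Algorithm for Bayes-optimal classification on any hierarchy

**Theorem 6.1.** *After $n\,2^{O(\sqrt{\log n})}$ preprocessing time, an optimal label can be maintained deterministically in $\kappa\,2^{O(\sqrt{\log n})}$ time per update.*

We use one geometric tool. A set of $z$ points in $\mathbb R^3$ can be preprocessed in $O(z\log z)$ time so that a point minimizing a given linear function is found in $O(\log z)$ time [12].

### 6.1 Algorithm

The *base structure* holds the structure of Section 5 for every heavy path. It also keeps the heavy paths sorted by their *key*, the value of $S$ at the top node. It is updated in $2^{O(\sqrt{\log n})}$ time, and evaluates any $G(t)$ in $O(\log^2n)$ time by (1).

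Put $B=\lceil\sqrt{\min\{n,\rho h\}}\rceil$.

**Case 1: $\rho\le B$.** Find the best label on each of the $\rho\lambda$ paths with the largest keys, and return the best of these. By Theorem 4.1, these paths contain every large node, so the answer is optimal. Here and below, take all paths if there are fewer than requested.

**Case 2: $\rho>B$.** We work with a snapshot $c^0$ of the counts that is at most $2B$ updates old. Let $Y$ be the union of the $(\rho+2B)\lambda$ heavy paths with the largest keys in the snapshot. Then

$$|Y|\le\min\{n,\ 3\rho\lambda(h+1)\}=\tilde O(B^2).$$

Let $Z$ be the set of labels updated since the snapshot, including the current one. Call a heavy path *touched* if it contains an ancestor of a label in $Z$. At most $2B\lambda$ paths are touched, and the root's path is one of them.

Every large node lies in $Y$ or on a touched path. Suppose instead that one lies on an untouched path $Q$ outside $Y$. At least $\rho\lambda$ paths of $Y$ are untouched, and their keys are still at least that of $Q$. Thus $\rho\lambda+1$ paths contain a large node, contradicting Theorem 4.1.

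We search each touched path with Section 5. It remains to minimize $G$ over $Y$.

*Structure built from the snapshot.* List all nodes in preorder, visiting heavy children last. For a heavy path $Q$, let $D(Q)$ be the subtree of its top node. For $t\in D(Q)$, let $e_Q(t)$ be the deepest ancestor of $t$ on $Q$. The set $D(Q)$ is an interval of the list, along which the depth of $e_Q$ is nondecreasing.

To each $t\in Y\cap D(Q)$ assign the point

$$\pi_Q(t)=\Bigl(\delta(t),\ \omega(e_Q(t)),\ \sum_yc^0_y\,\omega(\mathrm{lca}(y,t))\Bigr).$$

The last coordinate is obtained from the snapshot's value of $G(t)$ by (1). For each $Q$ with $Y\cap D(Q)\ne\emptyset$, store these points in list order in a balanced binary tree, with the structure of [12] at every node. We can then minimize a linear function over any interval in $\tilde O(1)$ time. Each $t$ lies in at most $\lambda$ sets $D(Q)$, so construction takes $\tilde O(|Y|)$ time.

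*Search of $Y$.* Cut the list at both ends of $D(Q)$ for every touched $Q$, and just before every $y\in Z$. This gives $O(B\lambda)$ intervals.

Fix one interval $J$, and let $Q$ be the touched path with the smallest $D(Q)\supseteq J$. For $t\in J$ and $y\in Z$ there are two possibilities.

- If $y\notin D(Q)$, then $\mathrm{lca}(y,t)$ does not depend on $t$.
- If $y\in D(Q)$, then $y$ and $t$ are not in the same subtree hanging off $Q$. Such a subtree would be $D(Q')$ for a touched $Q'$ and would contain $J$, contrary to the choice of $Q$. Hence $\mathrm{lca}(y,t)$ is the higher of $e_Q(y)$ and $e_Q(t)$. It is $e_Q(t)$ if $y$ comes after $J$, and $e_Q(y)$ otherwise.

Let $X$ be the sum of $c_y-c_y^0$ over the $y\in Z\cap D(Q)$ that come after $J$. By (1),

$$G(t)=\langle(M,-X,-1),\pi_Q(t)\rangle+\text{constant}\qquad(t\in J\cap Y).$$

One interval query therefore finds the best label of $J\cap Y$. We evaluate $G$ at the labels found for all intervals and touched paths, and return the best.

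### 6.2 Time complexity analysis

Case 1 takes $\rho\,2^{O(\sqrt{\log n})}$ time.

In Case 2, we find $Q$ by walking up at most $\lambda$ heavy paths, and $X$ from prefix sums over the sorted set $Z$. The whole search takes $B\,2^{O(\sqrt{\log n})}$ time.

Snapshots are renewed by standard background rebuilding. Divide the updates into phases of length $B$ and keep a second copy of the base structure. During phase $i$, apply the updates of phase $i-1$ to this copy and build the snapshot structure from it. Use that structure in phase $i+1$. Phase 1 uses a structure built during preprocessing. The background work is $B\,2^{O(\sqrt{\log n})}+\tilde O(B^2)$ per phase, and we spread it evenly over the $B$ updates.

Since $\min\{\rho,B\}\le2\kappa$, Theorem 6.1 follows. ∎

## 7 $\tilde O(\varepsilon^{-1/3})$ algorithm for approximate classification on shallow hierarchies

**Theorem 7.1.** *For every loss and $n^{-O(1)}\le\varepsilon\le1$, a label with risk at most $(1+\varepsilon)R^*$ can be maintained deterministically in $\tilde O(h^{4/3}\varepsilon^{-1/3})$ time per update, after polynomial preprocessing.*

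We use a form of the classical quadratic error bound for approximating a convex function by tangents [13].

**Theorem 7.2.** *Let $F$ be the maximum of finitely many lines with nonpositive slopes and intercepts at most $K$, one of which is the zero line. For every integer $s\ge1$, some $O(s\log L)$ of the lines have maximum at least $F-K/s^2$ at every integer in $[0,L]$.*

*Proof.* If $K=0$, keep the zero line. Otherwise, let $\varphi_\alpha$ be a line attaining $F(\alpha)$, and keep $\varphi_0$.

Fix a power of two $a\le L$ and consider the integers $\alpha\in[a,2a)$. Since $\varphi_\alpha(0)\le K$ and $\varphi_\alpha(\alpha)\ge0$, the slope of $\varphi_\alpha$ lies in $[-K/a,0]$. It is also nondecreasing in $\alpha$. Divide the range of $\alpha$ and the range of slopes into $s$ equal parts each. By monotonicity, only $O(s)$ pairs of parts occur. Keep one line for each pair.

If $\alpha$ and $\alpha'$ have the same pair, then $\varphi_\alpha(\alpha')\le\varphi_{\alpha'}(\alpha')$ gives

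$$\varphi_\alpha(\alpha)-\varphi_{\alpha'}(\alpha)\le\frac K{as}\cdot\frac as=\frac K{s^2}.\qquad∎$$

The lines can be selected from the upper envelope in time near-linear in $s$ and the number of input lines.

### 7.1 Algorithm

Make the tree binary by expanding each node into a balanced tree of copies, with zero counts on the new nodes and zero weights on the new edges. A copy has the same risk as its original. The new height is $h'\le h\lambda$. Put $s=\lceil(h'/\varepsilon)^{1/3}\rceil$.

Following [1], let $K(v)=\sum_{y\in D(v)}c_y\,l(y,v)$. This is nonincreasing down the tree, and $K(r)=R(r)$. For $t\in D(v)$ and $\alpha=M-S_v$,

$$R(v)-R(t)=\sum_{y\in D(v)}c_y\bigl(l(y,v)-l(y,t)\bigr)-\alpha\,l(v,t).$$

This is a line in $\alpha$ with nonpositive slope and intercept at most $K(v)$. It depends only on the counts in $D(v)$, and it is zero for $t=v$.

At each node $v$, store $S_v$, $K(v)$, a set $T_v\subseteq D(v)$, and the lines of $T_v$ with their upper envelope. Obtain $T_v$ by applying Theorem 7.2 to $v$ together with the sets of its children, as in merge-and-reduce [14]. A child's line converts to a line for $v$ in constant time. After an update:

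1. Recompute the stored data at the ancestors of the updated label, from the bottom up.
2. Put $r$ in a priority queue. Repeat $(h'+1)s$ times, or until the queue is empty: remove a node with the largest $K$ and insert its children. Compute the risk of each inserted node from that of its parent.
3. For each $v$ left in the queue, find the best label of $T_v$ by binary search on its envelope.
4. Return the best of these labels and the removed nodes.

### 7.2 Correctness and time complexity analysis

By induction on the height of $v$, whatever the counts outside $D(v)$,

$$\min_{T_v}R\le\min_{D(v)}R+\mathrm{height}(v)\,K(v)/s^2.\tag{3}$$

Let $t^*$ be optimal. At each depth, at most one node is an ancestor of $t^*$. For every other node $v$ at that depth, all paths from $D(v)$ to $t^*$ pass through $v$. The values $K(v)$ of these other nodes therefore sum to at most $R^*$.

So at most $s$ nodes per depth have $K(v)>R^*/s$. Such nodes form a set closed under ancestors, and step 2 removes all of them. Hence either $t^*$ is removed, or $t^*\in D(v)$ for a queued node $v$ with $K(v)\le R^*/s$. By (3), the excess risk is at most $h'R^*/s^3\le\varepsilon R^*$.

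Each step takes $\tilde O(h's)$ time, which proves Theorem 7.1. ∎

## 8 Necessity of the bounds in Theorems 6.1 and 7.1

### 8.1 Assumption

In OMv, an $n'\times n'$ Boolean matrix is followed by $n'$ Boolean vectors. Each Boolean matrix-vector product must be returned before the next vector arrives.

**OMv conjecture** [7]. For no constant $\gamma>0$ can this be done in $O(n'^{\,3-\gamma})$ time with error probability at most $1/3$.

Recent algorithms refute the 3SUM and APSP hypotheses and some hinted variants of OMv [15]. To our knowledge the conjecture above remains open, and it is the only one we use.

### 8.2 Encoding a matrix in the loss

An *$m$-layout* consists of a hierarchy with $n$ nodes and the following data.

- Non-root nodes $o_1,\dots,o_m$, called *heads*, whose subtrees are disjoint and have $q$ leaves each.
- On each $D(o_g)$, an *index* $j(v)\in\{0,\dots,m\}$ that is zero at $o_g$, is nondecreasing downward, and takes every value. A node $v$ strictly below a head is *active* if $j(v)>j(P(v))$.
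- A positive integer $\sigma$ divisible by $n_v$ for every active $v$, where $n_v$ is the number of leaves in $D(v)$.
- An integer $N\ge m+2$ with $\sigma(N-m)\ge m(q+1)$.

In all our layouts, $\sigma,N\le n^{O(1)}$. Put $\Lambda=4n(\sigma N)^2$. Given $A\in\{0,1\}^{m\times m}$, set $A_{0g}=0$ and define integer weights as follows.

| Node $v\ne r$ | $d_v$ | $w_v$ |
|---|---|---|
| head | $\Lambda/(\sigma N)$ | $\Lambda$ |
| active in $D(o_g)$, with $j=j(v)$ and $i=j(P(v))$ | $2\Lambda(j-i)/\sigma$ | $\Lambda\bigl[(j-i)(2N-j-i)+A_{jg}-A_{ig}\bigr]/n_v$ |
| any other | $1$ | $\sigma N$ |

For an active node,

$$\frac{n_v}{\sigma}\cdot\frac{w_v}{d_v}=N-\frac{i+j}2+\frac{A_{jg}-A_{ig}}{2(j-i)}\in[N-j,\ N-i].\tag{4}$$

Every other non-root node has $w_v/d_v=\sigma N$. Thus $u_v=w_v-d_v$ is always positive.

For $b\in\{0,1\}^m$ and $x\in[m]$, *state $(b,x)$* has count 1 at every leaf below a head and count $b_g$ at $o_g$. The root receives the count that makes $M=\sigma(N-x)$, which is nonnegative by the choice of $N$. All other counts are zero.

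A *witness* is a node $t\in D(o_g)$ with $j(t)=x$ and $A_{xg}=b_g=1$. A witness exists exactly when $(Ab)_x=1$.

**Theorem 8.1.** *If $(Ab)_x=1$, then in state $(b,x)$ every label with risk less than $R^*+\Lambda/2$ is a witness.*

*Proof.* We evaluate the terms of (1). An active node has $S_v=n_v$ and contributes

$$\Lambda\bigl[(j-i)(j+i-2x)-A_{jg}+A_{ig}\bigr]=\Lambda\bigl[(j-x)^2-A_{jg}\bigr]-\Lambda\bigl[(i-x)^2-A_{ig}\bigr].$$

The head $o_g$ contributes $\Lambda(1-x/N-q-b_g)$. Every remaining term has absolute value at most $(\sigma N)^2$, so together these change $G(t)/\Lambda$ by at most $1/4$.

Put $\theta=1-x/N-q-x^2<0$. The active terms telescope, so up to an error of $1/4$,

$$\frac{G(t)}\Lambda=\begin{cases}\theta+(j(t)-x)^2-A_{j(t)g}-b_g&\text{if }t\in D(o_g),\\ 0&\text{if $t$ is in no }D(o_g).\end{cases}$$

The right side equals $\theta-2$ at a witness and is at least $\theta-1$ elsewhere. ∎

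**Theorem 8.2.** *Suppose that for all large $n$, or all large $n$ of the form $2^i-1$, an $m$-layout with $m\ge n^{\Omega(1)}$ can be built in polynomial time. Suppose an algorithm maintains a label with risk less than $R^*+\Lambda/2$ on these layouts in amortized time $O(m^{1-\gamma})$, where $0<\gamma<1$. Then the OMv conjecture is false. If $\sigma=1$, the algorithm need only support changes of $\pm1$.*

*Proof.* To compute $Ab$, pass through the states $(b,m),\dots,(b,1)$ and check in each whether the returned label is a witness. This takes $O(m)$ updates, which can be unit updates if $\sigma=1$. The updates do not depend on the answers. Running $O(\log n')$ independent copies and accepting any witness makes the error probability per bit at most $n'^{-4}$.

We absorb the preprocessing by splitting into blocks, as in [7, Lemma 2.3]. Given an OMv instance of dimension $n'$, take $n=\Theta(n'^{\,c})$, with $c>0$ so small that all the $n^{O(1)}$ terms are $O(\sqrt{n'})$. Pad the matrix with zeros, split it into $m\times m$ blocks, and treat each block as above. The total time is

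$$\tilde O\Bigl((n'/m)^2\bigl(\sqrt{n'}+n'm^{2-\gamma}\bigr)\Bigr)=\tilde O\bigl(n'^{\,2.5}+n'^{\,3}m^{-\gamma}\bigr).$$

This is truly subcubic because $m\ge n'^{\,\Omega(1)}$. ∎

### 8.3 Exact classification

**Theorem 8.3.** *Assume the OMv conjecture. Let $h(n)\ge2$ and $\rho(n)\ge n^{\Omega(1)}$ be integers computable in time polynomial in $n$, and let $\gamma>0$. An optimal label cannot be maintained in amortized time*

*(a) $O(\kappa^{1-\gamma})$ on hierarchies with $n$ labels, height at most $h$ and asymmetry $\rho$, or*

*(b) $O(\min\{n,\rho\}^{1/2-\gamma})$ on complete binary trees with asymmetry $\rho$.*

*Both statements hold even if (A1) is satisfied and every update is $\pm1$. For worst-case time, they hold even if every update is $+1$.*

*Proof.* In both cases take $\sigma=1$ and $N=m(q+2)$.

**Case (a).** Let $m=\lfloor\kappa/4\rfloor$ and $q=\lceil m/(h-1)\rceil$. The heads are children of the root. Below each head, arrange nodes with indices $1,\dots,m$ into $q$ nonempty paths of at most $h-1$ nodes, with indices increasing downward. This uses $1+m+m^2\le n$ nodes. Attach the remaining nodes to the root as leaves. The height is at most $h$, and

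$$N\le 2m^2/h+3m\le\rho/8+3\rho/4\le\rho.$$

**Case (b).** Let $m$ be the largest power of two with $m^2\le(n+1)/2$ and $m(m+2)\le\rho$. Take as heads any $m$ nodes with $q=m$ leaves each. Index the leaves below each head by $1,\dots,m$, and give the inner nodes index zero. Again $N\le\rho$.

In both layouts, every active node has $n_v=1$ and only active descendants. By (4), $w_v/d_v$ is at most $N$ and is nonincreasing downward. So the asymmetry is at most $\rho$ and (A1) holds. Theorem 8.2 gives the amortized bounds.

For the last statement, preprocess the counts consisting of one example at each leaf below a head. Given $b$, insert the examples at the heads. The total is now at most $m(q+1)=N-m$. Insertions at the root then pass through $(b,m),\dots,(b,1)$, using at most $2m$ insertions altogether. Before the next vector, undo the algorithm's memory writes. Under a worst-case time bound this costs only a constant factor. ∎

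### 8.4 Approximate classification

**Theorem 8.4.** *Assume the OMv conjecture. Fix $a,\gamma>0$ and let $\varepsilon=n^{-a}$. On complete binary trees, a label with risk at most $(1+\varepsilon)R^*$ cannot be maintained in amortized time $O(\min\{\varepsilon^{-1/3},\sqrt n\}^{1-\gamma})$.*

*Proof.* Let $m$ be the largest power of two with $m^2\le(n+1)/2$ and $15m^3\log m\le1/\varepsilon$. Then $m$ equals $\min\{\varepsilon^{-1/3},\sqrt n\}$ up to a logarithmic factor, and $m\ge4$ for large $n$.

Take $m$ heads with $q=m$ leaves each, and index these leaves $1,\dots,m$ from left to right. Give each node strictly below a head the smallest index of its leaves. With $\sigma=m$ and $N=3m$, this is an $m$-layout.

This indexing makes the total risk small. On the first level below a head, the jumps $j(v)-j(P(v))$ sum to $m/2+2\le m$. On each later level they sum to $m/2$. An active node has $w_vS_v\le2N\Lambda\,(j(v)-j(P(v)))$. Summing over active nodes, heads and the remaining nodes gives

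$$R^*\le R(r)\le\sum_{v\ne r}w_vS_v\le6\Lambda m^3\log m+\Lambda m(m+1)+\Lambda/4\le7\Lambda m^3\log m.$$

Hence $\varepsilon R^*<\Lambda/2$, and Theorem 8.2 applies. ∎

## 9 Results

The table gives the time per update up to factors $n^{o(1)}$. Each polynomial bound is optimal under OMv, in the worst case over the stated class.

| Hierarchy | Loss | Answer | Time | Theorems |
|---|---|---|---|---|
| path | any | exact | $n^{o(1)}$ | 5.2 |
| any | asymmetry $n^{o(1)}$ | exact | $n^{o(1)}$ | 6.1 |
| any | asymmetry $\rho$ | exact | $\min\{\rho,\sqrt n\}$ | 6.1, 8.3 |
| height at most $h$, with $h\ge2$ | asymmetry $\rho$ | exact | $\sqrt{\min\{n,\rho h,\rho^2\}}$ | 6.1, 8.3 |
| complete binary | asymmetry $\rho$ | exact | $\sqrt{\min\{n,\rho\}}$ | 6.1, 8.3 |
| complete binary | any | within $1+\varepsilon$ | $\min\{\varepsilon^{-1/3},\sqrt n\}$ | 6.1, 7.1, 8.4 |

## 10 Conclusion

Up to subpolynomial factors, the assumptions of [1] help only because they bound the asymmetry. Our algorithms never use increasing thresholds, and our hard instances for exact classification have them. When the asymmetry is unrestricted, the OMv conjecture implies that no stored summary gives logarithmic time. Even on a complete binary tree, an update then costs $n^{1/2\pm o(1)}$ for an exact answer, and $\min\{\varepsilon^{-1/3},\sqrt n\}\,n^{\pm o(1)}$ for an answer within a factor $1+\varepsilon$.

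## 11 Future Improvements

- Can the factor $2^{O(\sqrt{\log n})}$ be made polylogarithmic on a path?
- Does the exponent $1/3$ of Theorem 7.1 extend to hierarchies of any height?
- What is the optimal amortized time when examples are only inserted?
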